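# Less Data, How Much Faster: tight rates for the small-vs-large gap on sparse parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating a small dataset can train a network faster than using a large one. Liu, Edelman, Goel and Liu (2026) analyzed this "small-vs-large gap" for a neuron that learns 2-sparse parity in dimension $d$, first from $N$ repeated samples and then from the population. They proved a bound of $\tilde O((Nd)^{1/4})$ steps, which holds with a small constant probability.

We determine the true rate for every fixed sparsity $k\ge2$. For $d^{k-1}\le N\le d^k$, with true or random first-phase labels and with probability arbitrarily close to one, the best schedule takes
$$\Theta\big(\sqrt{N/d}\,\log(ed^k/N)\big)$$
steps. Inside this range we also find the leading constant. For $k=2$ and $N=d$ the rate is $\log d$, whereas population training takes $\Theta(\sqrt d)$ steps. For $k=2$ we further prove a gap in compute: repetition needs $O(d\log d)$ sample gradients, while online SGD needs $\Omega(d^{4/3})$ at every fixed batch size and learning rate $\eta\le1/2$.

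## 1 Introduction

Under a fixed training budget, networks often learn algorithmic tasks sooner from a small repeated dataset than from fresh data (Charton and Kempe, 2024). Liu et al. (2026) call this the *small-vs-large gap*. They attribute it to sampling bias, which enlarges the outer layer and thereby speeds up the inner layer.

Their Theorem 1 treats a quadratic neuron on 2-sparse parity. It shows that a first phase on $d\le N\le d^2$ samples, followed by a phase on the population, reaches accuracy $\varepsilon$ in
$$O\big((Nd)^{1/4}\log(d/\varepsilon)\log^{1/2}(d/\delta)\big)$$
steps. The success probability is $p_{\rm all}-\delta$, where $p_{\rm all}$ is a small constant. The theorem has no accompanying lower bound, so it leaves open how large the gap is in this model, and whether there is one.

We answer both questions for the same updates and initialization. Our contributions are as follows.

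- **A faster rate, for every sparsity** (Theorem 1). Two-phase training takes $O(\sqrt{N/d}\log(ed^k/N)+\log(1/\varepsilon))$ steps with probability $1-\delta$. At $k=2$ this improves the earlier bound by a factor $\Omega(d^{1/4})$ for every $N$ in its range.
- **A matching lower bound** (Theorem 2). It covers every adaptive way of interleaving or mixing the dataset with the population. It matches the leading constant when $d^{k-1}\ll N\ll d^k$.
- **A gap in compute** (Theorem 3). For $k=2$, gradient descent on $O(d)$ repeated samples, with no access to the population, beats online SGD with tuned batch size and learning rate by a factor $\Omega(d^{1/3}/\log d)$.

For $k=2$ and constant learning rate, accuracy and failure probability, the step counts compare as follows.

| First-phase data | Liu et al. (2026) | This paper |
|---|---|---|
| $N=d$ | $O(d^{1/2}\log^{3/2}d)$ | $\Theta(\log d)$ |
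| $N=d$, random labels | $\tilde O(d^{1/2})$ | $\Theta(\log d)$ |
| $N=d^{3/2}$ | $O(d^{5/8}\log^{3/2}d)$ | $\Theta(d^{1/4}\log d)$ |
| $N=d^2$ | $O(d^{3/4}\log^{3/2}d)$ | $\Theta(d^{1/2})$ |
| None (width parameter $m$) | $O(m^{1/2}\log d)$ | $\Theta(d^{1/2})$ |

## 2 Related work

Besides the two papers above, the gap has been reported in language model finetuning (Kopiczko et al., 2026) and for Transformers on parity (Paren, 2026). The closest theory is that of Liu et al. (2026), and we know of no later improvement of their bound. The model, the 2-phase schedule, the random-label variant and the idea that sampling bias acts through the outer weight are all theirs.

Other work shows that reuse saves *samples*. Reusing a batch can lower the effective information exponent of a single-index target (Dandi et al., 2024; Arnaboldi et al., 2024; Lee et al., 2024). As Liu et al. point out, that mechanism gives nothing for parity. Kovačević et al. (2026) study a single-layer model with truncated quadratic activation. They show that full-batch training saves a factor $\log d$ in samples over one-pass SGD, and they obtain recovery in logarithmically many steps on the squared loss. Our separations are polynomial and come from training the outer weight. Montanari and Urbani (2025) use dynamical mean field theory to describe how outer weights grow when a wide network fits noise.

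Several of our tools are adapted from earlier work. Comparing the trajectory with an auxiliary one that ignores the signal coordinates of the data follows Chen et al. (2019). We expand the auxiliary trajectory over trees, as in Butcher (1963). The population dynamics resemble the product dynamics of Saxe et al. (2014). The analysis of online SGD uses a drift and martingale decomposition in the style of Ben Arous et al. (2021), together with the negative drift method of Hajek (1982).

## 3 Setup

**Task.** Fix $k\ge2$. The input $x$ is uniform on $\{\pm1\}^d$ and the label is $y=x_1\cdots x_k$.

**Model and updates.** We train $f(x)=a\langle w,x\rangle^k/k!$ on the correlation loss $-yf(x)$. The population loss is $-aF(w)$ and the loss on $N$ i.i.d. samples is $-a\widehat F(w)$, where
$$F(w)=w_1\cdots w_k,\qquad \widehat F(w)=\frac1{N\,k!}\sum_{s=1}^N y^{(s)}\langle w,x^{(s)}\rangle^k .$$
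Independently of the data and of each other, we draw $w^{(0)}\sim{\rm Unif}(\mathbb S^{d-1})$ and $a^{(0)}\sim\mathcal N(0,1/m)$. Throughout, $m\ge d$ and $0<\eta\le1/2$. A step on the objective $F_t$ is
$$a^{(t+1)}={\rm clip}_{[-1,1]}\big(a^{(t)}+\eta F_t(w^{(t)})\big),\qquad
w^{(t+1)}=\frac{w^{(t)}+\eta a^{(t)}\nabla F_t(w^{(t)})}{\|w^{(t)}+\eta a^{(t)}\nabla F_t(w^{(t)})\|}. \tag{1}$$
If the denominator vanishes, $w$ is left unchanged. For $k=2$ these are the updates of Liu et al.

The optimal directions $w^\star$ are the unit vectors with $|w_i^\star|=k^{-1/2}$ for $i\le k$. For $\varepsilon\in(0,1/2]$, let $T_\varepsilon$ be the first $t$ such that $\|w^{(t)}-w^\star\|^2\le\varepsilon$ for some $w^\star$.

**Data reuse strategies.**

- *2-phase training* uses $F_t=\widehat F$ until the first time $T_1$ at which $|a^{(t)}|\ge a_\star$, and uses $F_t=F$ afterwards. The choice $a_\star=0$ is *population training*.
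- A *mixed schedule* uses $F_t=\theta_t\widehat F+(1-\theta_t)F$. The weights $\theta_t\in[0,1]$ may depend arbitrarily on the data and the initialization.
- *Online SGD* builds $F_t$ from $B$ fresh samples at each step.

In Theorems 1 and 2, the labels in $\widehat F$ may be either the true labels or independent uniform signs. *Compute* is the number of steps times the batch size.

## 4 Unpacking the size of the gap

### 4.1 The existing bound does not establish a gap

Liu et al. compare their theorem with an upper bound of $O(\sqrt m\log(d/\varepsilon))$ steps for population training. The true population time does not grow with $m$.

**Proposition 1 (population training).** *Fix $k\ge2$ and $\delta\in(0,1)$. There are $c,C>0$ such that, for large $d$ and with probability at least $1-\delta$, population training satisfies*
$$\frac c\eta\, d^{(k-1)/2}\le T_\varepsilon\le\frac C\eta\Big(d^{(k-1)/2}+\log\frac1\varepsilon\Big).$$

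For $N\ge d$ we have $(Nd)^{1/4}\ge\sqrt d$. The existing 2-phase bound therefore never falls below the cost of skipping Phase 1.

### 4.2 Our explanation: fitting the sampling error grows the outer weight exponentially

The earlier analysis uses the *value* of the sampling error at initialization. This value has order $N^{-1/2}$ and makes $a$ grow linearly. The *gradient* of the sampling error is larger by a factor $\sqrt d$. As $w$ follows this gradient, $|\widehat F(w)|$ increases. That enlarges $|a|$, which in turn moves $w$ faster.

The resulting growth rate is $\omega_k\sqrt{d/N}$, where
$$\omega_k=\frac{\sqrt{(2k-3)!!}}{(k-1)!}\le1,\qquad \omega_2=1.$$

**Theorem 1 (2-phase training).** *Fix $k\ge2$ and $\delta\in(0,1)$. There are $C,d_0$, depending only on $k$ and $\delta$, such that the following holds for $d\ge d_0$ and $d^{k-1}\le N\le d^k$. For a deterministic threshold $a_\star$, with probability at least $1-\delta$,*
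$$T_\varepsilon\le\frac C\eta\left(\sqrt{\frac Nd}\,\log\frac{ed^k}N+\log\frac1\varepsilon\right)\qquad\text{for all }\varepsilon\in(0,1/2]. \tag{2}$$
*If moreover $N/d\to\infty$, $N/d^k\to0$ and $\varepsilon$ is fixed, then suitable deterministic thresholds give, with probability $1-o(1)$,*
$$T_\varepsilon=\frac{1+o(1)}{2\omega_k\eta}\sqrt{\frac Nd}\,\log\frac{d^k}N. \tag{3}$$

The threshold in (2) has order $\sqrt{d^{k-1}/N}$, unless $N$ is within a constant factor of $d^k$. In that case the dataset can save only a constant factor, and we take $a_\star=0$. At $N=d^{k-1}$, the speedup over population training has order $\sqrt d/\log d$ for every $k$.

*Proof sketch.* Put $\sigma=\omega_k\sqrt{d/N}$. In Phase 1, the quantity $a+\widehat F(w)/\sigma$ is multiplied by about $1+\eta\sigma$ at each step, whatever the initial signs.

To exploit this growth we must let $w$ travel much further than $d^{-1/2}$, which is the size of its signal coordinates. A bound on the total drift, as used by Liu et al., then no longer protects those coordinates. We show instead that only an $O(d^{-1/2})$ fraction of the noise gradient falls on them, uniformly over the trajectory. Phase 2 therefore begins with a large outer weight and with signal coordinates of their original order. If the signs disagree at that point, the smallest signal coordinate crosses zero and corrects them.

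### 4.3 No schedule is faster

**Theorem 2 (lower bound).** *Fix $k\ge2$ and $\delta,\gamma\in(0,1)$. There is $c>0$ such that the following holds for large $d$ and all $N\ge d^{k-1}$. Put $\bar N=\min\{N,d^k\}$. With probability at least $1-\delta$, all mixed schedules simultaneously satisfy*
$$T_{1/2}\ge\frac1{(1+\gamma)\omega_k\eta}\sqrt{\frac{\bar N}d}\,\log\Big(1+c\sqrt{d^k/\bar N}\Big).$$

Thus (2) is optimal up to a constant factor whenever $\varepsilon\ge d^{-O(1)}$, and the constant in (3) is optimal. For $N\ge d^k$, the dataset saves at most a constant factor.

## 5 The gap persists in compute, against tuned online SGD

The results so far count steps and allow population gradients. The next theorem charges for every sample gradient. It also separates repetition from noise, since fresh small batches have sampling error too.

**Theorem 3 (compute gap).** *Let $k=2$, use true labels, and fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/100]$. There are $c,C>0$ such that the following hold for large $d$.*

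1. *For some $N\le Cd$, gradient descent with $\eta=1/2$ and $F_t=\widehat F$ at every step has $NT_\varepsilon\le Cd\log d$ with probability at least $1-\delta$.*
2. *For every $B\ge1$ and $\eta\in(0,1/2]$, online SGD has $BT_\varepsilon\ge cd^{4/3}$ with probability at least $1-\delta$.*

*Proof sketch.* With fresh batches, $a$ initially performs a random walk of size $\eta\sqrt{t/B}$. The signal grows only once $\eta\sum_t|a^{(t)}|$ has order one, which costs compute of order $(B/\eta)^{4/3}$. Choosing $B/\eta\ll d$ would lower this cost, but then the noise drives $w$ away from $w^\star$.

## 6 Discussions

In this model, repetition helps because the same sampling error is present at every step, so the two layers can amplify it together. The growth rate is the same for true and random labels, down to the leading constant. This agrees with the random-label experiments of Liu et al.

**What the results do not cover.** We treat one neuron, a monomial activation and the correlation loss. We have not optimized the dependence on $k$ or $\delta$. The range $N<d^{k-1}$ remains open, because there a single sample can dominate the norm of the error tensor. Theorem 3 concerns the updates (1) with constant $B$ and $\eta$. It does not rule out closing the gap with layer-wise learning rates, a larger initial $a$, or schedules for $B$ and $\eta$.

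## A Proof details

### A.1 Setup

We fix $k,\delta$ and take $d$ sufficiently large. Constants and $o(1)$ terms are uniform in $N,m,\eta$. Unless stated otherwise, $d^{k-1}\le N\le d^k$. Define
$$\sigma=\omega_k\sqrt{d/N},\qquad\kappa=d^{-(k-2)/2},\qquad R=\sqrt{d^k/N}\ge1 .$$
Then
$$\sigma\le\kappa\le1,\qquad \kappa/\sqrt d=\sigma/(\omega_kR). \tag{A.1}$$
Write $h_t=\eta a^{(t)}$ and $S_t=\sum_{j<t}|h_j|$. A superscript $+$ denotes the value after one step.

Let $P$ project onto the first $k$ coordinates, and let $Q=I-P$. We use $|F(w)|\le\|Pw\|^k$ and $\|\nabla F(w)\|\le\|Pw\|^{k-1}$.

The sampling error is $G(w)=\widehat F(w)-\mathbb E\widehat F(w)=\mathcal T(w,\dots,w)$, where $\mathcal T$ is the centered version of the tensor $\frac1{Nk!}\sum_s y^{(s)}(x^{(s)})^{\otimes k}$. We write $\|\mathcal T\|$ for its norm as a multilinear form. Under either labeling, a mixed schedule has
$$F_t=\mu_tF+\theta_tG,\qquad \mu_t,\theta_t\in[0,1].$$

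We also need a family of directions indexed by trees. The leaf $\bullet$ has size $|\bullet|=0$ and direction $u_\bullet=Qw^{(0)}$. The tree $\tau=[\tau_1,\dots,\tau_{k-1}]$ has size $|\tau|=1+\sum_j|\tau_j|$. Its direction $u_\tau$ is the vector $Q\mathcal T(\cdot,u_{\tau_1},\dots,u_{\tau_{k-1}})$ scaled to unit length, or $0$ if that vector vanishes.

**Lemma 1 (good event).** *There is $D=D(k,\delta)\ge2$ such that, with probability at least $1-\delta$:*

- **(a)** $\|\mathcal T\|\le D\sigma$.
- **(b)** $\|\nabla G(w^{(0)})\|=(1+o(1))\sigma$ *and* $|G(w^{(0)})|\le D\sigma/\sqrt d$.
- **(c)** $\|Pw^{(0)}\|\le D/\sqrt d$ *and* $|a^{(0)}|+|\widehat F(w^{(0)})|/\sigma\le D/\sqrt d$.
- **(d)** $|a^{(0)}+\widehat F(w^{(0)})/\sigma|\ge1/(D\sqrt d)$*, and the numbers $|a^{(0)}|,|w_1^{(0)}|,\dots,|w_k^{(0)}|$ are pairwise at least $1/(D\sqrt d)$ apart.*
- **(e)** $\pi_\tau:=\|P\mathcal T(\cdot,u_{\tau_1},\dots,u_{\tau_{k-1}})\|\le D\,2^{k|\tau|}\sigma/\sqrt d$ *for every $\tau=[\tau_1,\dots,\tau_{k-1}]$.*

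*Proof.* (a) We use the following case of Kuchibhotla and Chakrabortty (2022, Theorem 3.1). Suppose $X_s$ are i.i.d., $j\ge2$, and $\|X_s\|_{L^p}\le Kp^{j/2}$ for all $p\ge1$. Then
$$\Pr\Big[\Big|\sum_{s\le N}(X_s-\mathbb EX_s)\Big|\ge C_jK\big(\sqrt{Nt}+t^{j/2}\big)\Big]\le2e^{-t}.$$
By the Khintchine and Hölder inequalities, this applies to $\prod_{i\le j}\langle v_i,x\rangle$ for unit vectors $v_i$, with or without a factor $y$. Take $t=Cd$ and a union bound over $j$-tuples from a $1/(2j)$-net of the sphere. With probability $1-o(1)$, the centered empirical tensor of order $j$ then has norm $O(\sqrt{d/N}+d^{j/2}/N)$.

Since $N\ge d^{k-1}$, the case $j=k$ gives (a). The case $j=2k-2$ gives
$$\sup_{v=Qv,\ \|v\|\le1}\ \frac1N\sum_s\langle v,x^{(s)}\rangle^{2k-2}\le C. \tag{A.2}$$

(b) Condition on $w=w^{(0)}$. Then $\nabla G(w)=N^{-1}\sum_s\xi_s$, where the $\xi_s$ are centered i.i.d. copies of $y\langle w,x\rangle^{k-1}x/(k-1)!$. With probability $1-o(1)$ we have $\|w\|_\infty\le d^{-1/4}$. The central limit theorem and uniform moment bounds then give $\mathbb E\langle w,x\rangle^{2k-2}=(2k-3)!!+o(1)$. Hence $\mathbb E\|\xi_s\|^2=(1+o(1))\omega_k^2d$.

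Also $\mathbb E\|\xi_s\|^4\le Cd^2$ and $\|{\rm Cov}(\xi_s)\|_{\rm op}\le C$. Therefore
$${\rm Var}\Big\|\sum_s\xi_s\Big\|^2\le N\,\mathbb E\|\xi_1\|^4+2N^2\|{\rm Cov}(\xi_1)\|_F^2=o(N^2d^2).$$
Chebyshev's inequality gives the first claim. It also gives the second, since ${\rm Var}\,G(w)\le C/N$.

(c) This follows from Markov's inequality, (b), $m\ge d$ and $d^{-k/2}\le N^{-1/2}$, after enlarging $D$.

(d) Condition on $(a^{(0)},w^{(0)})$ with $\|Pw^{(0)}\|\le d^{-1/4}$. The summands of $\widehat F(w^{(0)})$ then have variance bounded below and bounded third moment. By the Berry–Esseen theorem, $\sqrt N\widehat F(w^{(0)})$ falls in any given interval of length $r$ with probability $O(r+N^{-1/2})$. This gives the first claim. The second holds because $\sqrt d\,(w_1^{(0)},\dots,w_k^{(0)})$ is tight, has a uniformly bounded density, and is independent of $a^{(0)}$.

(e) Let $\mathcal F$ be generated by $w^{(0)}$ and all pairs $(y^{(s)},Qx^{(s)})$. For vectors $v_j$ in the range of $Q$, the centering term vanishes because $k\ge2$. So
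$$\mathcal T(\cdot,v_1,\dots,v_{k-1})=\frac1{Nk!}\sum_s y^{(s)}x^{(s)}\prod_j\langle v_j,x^{(s)}\rangle .$$
By induction, every $u_\tau$ is $\mathcal F$-measurable. So is the event (A.2).

For each fixed $i\le k$, the variables $(x_i^{(s)})_s$ are independent uniform signs given $\mathcal F$, again because $k\ge2$. On (A.2), Hölder's inequality thus gives $\mathbb E[\pi_\tau^2\mid\mathcal F]\le C/N$.

A tree of size $n$ has $(k-1)n+1$ nodes. It is determined by recording, in preorder, which of its first $(k-1)n$ nodes are leaves. So there are at most $2^{(k-1)n}$ such trees, and $\sum_\tau2^{-k|\tau|}\le2$. Markov's inequality applied to $\sum_\tau2^{-k|\tau|}\pi_\tau$ proves (e). ∎

### A.2 Analysis of Phase 1

We work on the good event. By (a), $\nabla G$ is $O(\sigma)$-Lipschitz and has norm $O(\sigma)$ on the ball of radius $2$.

Call a pair $(H,\Lambda)$ of positive constants *admissible* if $(D+1)\exp(H^{k-2}\Lambda)\le H$. The *default pair* $H=e(D+1)$, $\Lambda=H^{2-k}$ is admissible. When $k=2$, every $\Lambda>0$ belongs to an admissible pair.

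#### A.2.1 The signal coordinates survive the drift

**Lemma 2.** *For each admissible $(H,\Lambda)$ there are $s_0,c,C>0$ with the following property. For every mixed schedule and every $t$ with $\kappa S_t\le\Lambda$ and $\sigma S_t\le s_0$:*

1. $\|Pw^{(t)}\|\le H/\sqrt d$;
2. $\|w^{(t)}-w^{(0)}\|\le C\sigma S_t$;
3. *the numbers $|w_1^{(t)}|,\dots,|w_k^{(t)}|$ are pairwise at least $c/\sqrt d$ apart.*

*Proof.* Constants $C$ below do not depend on $s_0$. For finite linear combinations $v$ of the $u_\tau$, define
$$\|v\|_*=\inf\Big\{\sum_\tau|c_\tau|2^{k|\tau|}:\ v=\sum_\tau c_\tau u_\tau\Big\}\ \ge\|v\| .$$
Expand $\nabla G(v)=k\mathcal T(\cdot,v,\dots,v)$ multilinearly. Parts (a) and (e) of Lemma 1 give
$$\|Q\nabla G(v)\|_*\le C\sigma\|v\|_*^{k-1},\qquad \|P\nabla G(v)\|\le C\sigma d^{-1/2}\|v\|_*^{k-1}. \tag{A.3}$$
These bounds hold for all such $v$ at once, so the coefficients of $v$ may depend on the data.

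Let $\lambda_j$ be the reciprocal of the denominator in (1) at step $j$. Using the scalars $\lambda_j,h_j,\theta_j$ of the true trajectory, define
$$v^{(0)}=Qw^{(0)},\qquad v^{(j+1)}=\lambda_j\big(v^{(j)}+h_j\theta_jQ\nabla G(v^{(j)})\big).$$
Put $e_j=\sqrt d\,\|w^{(j)}-v^{(j)}\|$. Since $Pv^{(j)}=0$, we have $\|Pw^{(j)}\|\le e_j/\sqrt d$.

We prove by induction that $e_j\le H$ and $\|v^{(j)}\|_*\le2$ for $j\le t$. Initially $e_0\le D$ and $\|v^{(0)}\|_*\le1$. Suppose the bounds hold through time $j<t$. By (A.1), $\|\nabla F_j(w^{(j)})\|\le C\sigma$. Since $\sigma|h_j|\le s_0$, for small $s_0$ this gives
$$|\lambda_j-1|\le C\sigma|h_j|,\qquad\|w^{(j+1)}-w^{(j)}\|\le C\sigma|h_j| . \tag{A.4}$$
By (A.3) and (A.4), $\|v^{(j+1)}\|_*\le\|v^{(j)}\|_*+C\sigma|h_j|$. Summing, $\|v^{(j+1)}\|_*\le1+Cs_0\le2$.

Dropping the time index, the two updates differ by
$$w^+-v^+=\lambda\Big(w-v+h\mu\nabla F(w)+h\theta\big(\nabla G(w)-\nabla G(v)\big)+h\theta P\nabla G(v)\Big).$$
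Hence $e_{j+1}\le(1+H^{k-2}\kappa|h_j|)e_j+C\sigma|h_j|$. Iterating gives $e_{j+1}\le\exp(H^{k-2}\Lambda)(D+Cs_0)\le H$. This completes the induction and proves claims 1 and 2.

For claim 3, note that along the trajectory
$$\|P\nabla G(w)\|\le\|P\nabla G(v)\|+C\sigma\|w-v\|\le C\sigma/\sqrt d .$$
For distinct $i,l\le k$, let $\Pi$ be the product of the other $k-2$ signal coordinates. Then
$$w_i^+\pm w_l^+=(w_i\pm w_l)(1\pm h\mu\Pi)+O(\sigma|h|/\sqrt d),\qquad |h\Pi|\le\min\{\tfrac12,H^{k-2}\kappa|h|\}.$$
Use $1-x\ge e^{-2x}$ on $[0,1/2]$ and Lemma 1(d) to get
$$\sqrt d\,|w_i^{(t)}\pm w_l^{(t)}|\ge D^{-1}\exp(-2H^{k-2}\Lambda)-Cs_0 .$$
The right side is a positive constant for small $s_0$. ∎

#### A.2.2 Exponential growth of $a$

For $K\ge1$, call a state $(a,w)$ *$K$-regular* if:

- $|a|\le1/4$ and $\|Pw\|\le K/\sqrt d$;
- the numbers $|a|,|w_1|,\dots,|w_k|$ are pairwise at least $1/(K\sqrt d)$ apart.

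The initialization is $D$-regular.

**Lemma 3.** *Fix an admissible $(H,\Lambda)$ and $\gamma\in(0,1/2]$. There are positive constants $s_1,R_0,K$ such that, if $R\ge R_0$ and*
$$a_\star=\frac{\min\{\Lambda\sigma/\kappa,\ s_1\}}{13D^2},$$
*then*
$$T_1\le1+\frac{\log(5Da_\star\sqrt d)}{\log(1+(1-\gamma)\eta\sigma)} .$$
*Moreover $\kappa S_{T_1}\le\Lambda$, and the state at time $T_1$ is $K$-regular with $a\widehat F(w)\ge0$.*

*Proof.* Take $s_1\le s_0$ and put $\bar S=13D^2a_\star/\sigma$. Then Lemma 2 applies whenever $S_t\le\bar S$. By (A.1), for large $R_0$ and $d$ we have $a_\star\ge2H/\sqrt d$.

*Step 1: a nearly linear recurrence.* Suppose $t<T_1$ and $S_t\le\bar S$. Write $\psi=\widehat F(w^{(t)})$ and $g=\nabla\widehat F(w^{(t)})$. Lemmas 1 and 2 and (A.1) give
$$\|g\|/\sigma=1+O(s_1+1/R)+o(1),\qquad |\psi|/\sigma=O(s_1)+o(1).$$
In particular $|a^{(t)}+\eta\psi|\le1/4$ for small $s_1$, so clipping is inactive.

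By homogeneity, $\langle w,g\rangle=k\psi$. The Hessian of $\widehat F$ is bounded on the ball of radius $2$. Hence
$$\psi^+=\frac{\widehat F(w+hg)}{(1+2kh\psi+h^2\|g\|^2)^{k/2}}=\psi+h\|g\|^2+O\big(|h|\psi^2+h^2\|g\|^2\big).$$
Since $|h|\le s_1$, we can choose $s_1$ small and $R_0$ large so that $\psi^+=\psi+h\sigma^2(1+r_t)$ with $|r_t|\le\gamma/D^2$.

Set $\beta=\eta\sigma\le1/2$, $p_t=a^{(t)}+\widehat F(w^{(t)})/\sigma$ and $n_t=a^{(t)}-\widehat F(w^{(t)})/\sigma$. Then
$$p_{t+1}=(1+\beta)p_t+\beta r_ta^{(t)},\qquad n_{t+1}=(1-\beta)n_t-\beta r_ta^{(t)}. \tag{A.5}$$

*Step 2: induction.* We show that for all $t\le T_1$,
$$S_t\le\bar S,\qquad |n_t|\le|n_0|+\tfrac12|p_t|,\qquad |p_j|\ge(1+(1-\gamma)\beta)|p_{j-1}|\quad(1\le j\le t). \tag{A.6}$$
This holds at $t=0$. Suppose it holds through time $t<T_1$.

Lemma 1 gives $|n_0|\le D^2|p_0|$ and $|n_0|\le a_\star/2$. Hence $|a^{(j)}|\le\frac12(|p_j|+|n_j|)\le D^2|p_j|$ for $j\le t$. In particular $|r_ta^{(t)}|\le\gamma|p_t|$, so (A.5) gives the last two parts of (A.6) at time $t+1$.

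Next, $|p_t|\le2|a^{(t)}|+|n_t|\le\frac52a_\star+\frac12|p_t|$, so $|p_t|\le5a_\star$. Therefore
$$S_{t+1}\le5\eta D^2a_\star\sum_{i\ge0}(1+\beta/2)^{-i}=5D^2a_\star(2+\beta)/\sigma\le\bar S .$$

*Step 3: the switch.* For $t<T_1$ we have shown that $(1+(1-\gamma)\beta)^t/(D\sqrt d)\le|p_t|\le5a_\star$. This gives the bound on $T_1$.

At time $T_1$ we have $2H/\sqrt d\le|a|\le1/4$, so regularity follows from Lemma 2. At the same time, $2a_\star\le|p|+|n|\le\frac32|p|+\frac12a_\star$. Thus $|p|\ge a_\star$, and then $|n|\le|p|$ by (A.6). Finally, $4a\widehat F(w)/\sigma=p^2-n^2\ge0$. ∎

### A.3 Analysis of Phase 2

**Lemma 4.** *Start population training at a $K$-regular state, and put $\alpha=\max\{|a|,d^{-1/2}\}$. Then*
$$T_\varepsilon\le\frac{C_K+C_k\mathbf 1_{\{k=2\}}\log(\alpha\sqrt d)}{\eta\kappa\alpha}+\frac{C_k}\eta\log\frac1\varepsilon .$$
*Here $C_k$ depends only on $k$, and $C_K\ge C_k$ depends only on $k$ and $K$.*

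Since $C_K\ge C_k$, the bound is decreasing in $\alpha$ on $\alpha\ge d^{-1/2}$.

*Proof. Step 1: the signs align.* Write $(z_0,\dots,z_k)=(a,w_1,\dots,w_k)$, and let $z_i$ have the smallest modulus at time $0$. The update commutes with changing the signs of any two of these variables. We may therefore assume $z_j^{(0)}>0$ for all $j\ne i$.

Put $\zeta=1/(4K\sqrt d)$ and $\Delta_j=z_j^{(0)}-|z_i^{(0)}|\ge4\zeta$. Let $t_0$ be the first time at which $z_i\ge\zeta$. Let $n=\lceil C_1/(\eta\kappa\alpha)\rceil$, with $C_1$ chosen below.

We claim that for $t\le\min\{t_0,n\}$ and $j\ne i$,
$$z_j+z_i\ge\Delta_j-\epsilon_t,\qquad-\epsilon_t\le z_j-z_i\le2z_j^{(0)}+\epsilon_t,\qquad\epsilon_t:=C_2\,t\eta\alpha\, d^{-(k+1)/2}, \tag{A.7}$$
where $C_2$ depends only on $k$ and $K$. Note that $\epsilon_n=O(d^{-3/2})$, so $\epsilon_n\le\zeta$. Hence (A.7) implies $z_j\ge\Delta_j/4\ge\zeta$.

The claim holds at $t=0$. Suppose it holds at some $t<\min\{t_0,n\}$. Then $z_j\le2z_j^{(0)}+2\zeta$ and $-z_j\le z_i<\zeta$ for all $j\ne i$. Since $k\ge2$, some $j\ge1$ differs from $i$. It follows that $\|Pw\|=O_K(d^{-1/2})$ and $|a|\le2\alpha+O_K(d^{-1/2})$. In particular clipping is inactive.

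The squared denominator in (1) is
$$1+2khF+h^2\|\nabla F\|^2=1+O_K(\eta\alpha d^{-k/2}).$$
So normalization changes each signal coordinate by $O_K(\eta\alpha d^{-(k+1)/2})$. Before normalization, the update satisfies exactly
$$z_j^+\pm z_i^+=(z_j\pm z_i)\Big(1\pm\eta\prod_{l\ne i,j}z_l\Big),$$
and the product lies in $[0,1]$. This proves (A.7) at time $t+1$.

If $\alpha\ge2K/\sqrt d$, then $i\ne0$ and $\Delta_0\ge\alpha/2$. Otherwise $\zeta\ge\alpha/(8K^2)$. In both cases, each step before $\min\{t_0,n\}$ increases $z_i$ by at least
$$\eta\prod_{j\ne i}(\Delta_j/4)-O_K(\eta\alpha d^{-(k+1)/2})\ge c_K\,\eta\alpha\kappa/\sqrt d .$$
Since $z_i^{(0)}\ge-K/\sqrt d$, a large $C_1$ forces $t_0\le n$.

At time $t_0$ we thus have $w_1,\dots,w_k\ge\zeta$ and $a\ge\alpha'$. Here $\alpha'=\alpha/8$ if $\alpha\ge2K/\sqrt d$, and $\alpha'=\zeta$ otherwise.

*Step 2: convergence.* From now on all $z_j$ stay positive and $a$ is nondecreasing. Let $x=\min_{j\le k}w_j$, $X=kx^2\le1$, and $\mathcal O=X/(1-X)\in(0,\infty]$.

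Before normalization, each difference $w_j-w_l$ is multiplied by a positive factor. So the order of the signal coordinates is preserved, and the smallest one becomes $x(1+\rho)$, where $\rho=hF/x^2\ge hx^{k-2}$. The squared denominator in (1) is
$$1+2khF+h^2F^2\sum_{j\le k}w_j^{-2}\le1-X+X(1+\rho)^2 .$$
Consequently
$$\mathcal O^+\ge(1+\eta ax^{k-2})^2\,\mathcal O,\qquad a^+\ge\min\{1,a+\eta x^k\}. \tag{A.8}$$

Suppose $\mathcal O\ge r^2$ with $r\le1$. Then $x\ge r/\sqrt{2k}$ at all later times. If $r>\alpha'$, at most $O_k(1/(\eta r^{k-1}))$ steps raise $a$ to $r$. After that, $O_k\big(1/(\eta r^{k-2}\max\{\alpha',r\})\big)$ steps multiply $\mathcal O$ by $4$.

Sum these times over $r=\zeta,2\zeta,4\zeta,\ldots\le1$. The total is
$$O_k\Big(\frac{\zeta^{2-k}}{\eta\alpha'}\Big)\ \text{ if }k\ge3,\qquad O\Big(\frac{1+\log(\alpha'/\zeta)}{\eta\alpha'}\Big)\ \text{ if }k=2 .$$
Together with $n$, this fits within the first term of the lemma.

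At the end of these stages, $\mathcal O\ge1$ and $a\ge1/2$. By (A.8), a further $O_k(\eta^{-1}\log(1/\varepsilon))$ steps give $\mathcal O\ge2/\varepsilon$. Then $\|w-w^\star\|^2\le2(1-\sqrt X)\le2/\mathcal O\le\varepsilon$. ∎

### A.4 Combining both phases

Applying Lemma 4 to the initialization gives the upper bound in Proposition 1.

**Proof of (2).** Use the default pair and $\gamma=1/2$ in Lemma 3.

If $R<R_0$, take $a_\star=0$. Then (2) follows from the population bound, because $d^{(k-1)/2}=R\sqrt{N/d}$.

If $R\ge R_0$, take the threshold of Lemma 3. By (A.1), it satisfies $\kappa a_\star\asymp\sigma$ and $a_\star\sqrt d\asymp R$. Lemmas 3 and 4 give
$$T_\varepsilon=O\Big(\frac{\log(eR)}{\eta\sigma}+\frac1\eta\log\frac1\varepsilon\Big),$$
which is (2).

**Proof of (3).** Now $\sigma\to0$ and $R\to\infty$. Fix $\delta$ and $\gamma$. For any fixed admissible pair, Lemma 3 gives
$$T_1\le\frac{1+o(1)}{1-\gamma}\cdot\frac{\log R}{\eta\sigma}.$$

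If $k\ge3$, Lemma 4 bounds the length of Phase 2 by $O(1/(\eta\sigma))$, which is of lower order.

If $k=2$, then eventually $a_\star=\Lambda\sigma/(13D^2)$. Phase 2 then has length at most
$$\Big(\frac{13D^2C_k}\Lambda+o(1)\Big)\frac{\log R}{\eta\sigma}.$$
Neither $D$ nor $C_k$ depends on $\Lambda$, so we may choose $\Lambda\ge13D^2C_k/\gamma$.

Now let $\delta$ and $\gamma$ tend to zero sufficiently slowly with $d$. This gives $T_\varepsilon\le(1+o(1))\log R/(\eta\sigma)$ with probability $1-o(1)$, which is the upper bound in (3). The lower bound follows in the same way from Theorem 2. ∎

### A.5 Proof of Theorem 2

First let $N\le d^k$. Use the default pair, put $\nu=(1+\gamma)\sigma$, and fix a small constant $s\le\min\{\Lambda,s_0\}$. Given a mixed schedule, let $n$ be the first time with $\kappa S_n>s$.

Since $\sigma\le\kappa$, Lemma 2 applies to all $t<n$ and gives $\|Pw^{(t)}\|\le H/\sqrt d$. Hence $T_{1/2}\ge n$, and we may assume $n$ is finite.

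For $t<n$, the iterate lies in the ball of radius $Cs$ around $w^{(0)}$. On that ball, $\|\nabla G\|\le(1+O(s)+o(1))\sigma$.

For a unit vector $w$ and any $v\ne0$,
$$\|v-w\|^2=(\|v\|-1)^2+\|v\|\cdot\big\|v/\|v\|-w\big\|^2.$$
So step $j$ moves $w$ by at most $\sqrt{\lambda_j}\,|h_j|\,\|\nabla F_j(w^{(j)})\|$. Use (A.4) and $\|\nabla F(w^{(j)})\|\le H^{k-1}\kappa/\sqrt d$. For small $s$ and all $t<n$ we get
$$\|w^{(t)}-w^{(0)}\|\le\nu S_t+C/\sqrt d,$$
and therefore
$$|F_t(w^{(t)})|\le|F(w^{(t)})|+|G(w^{(0)})|+\nu\|w^{(t)}-w^{(0)}\|\le\nu\big(\nu S_t+C'/\sqrt d\big).$$

Define $Y_t=|a^{(t)}|+\nu S_t+C'/\sqrt d$. For $t<n$,
$$Y_{t+1}\le Y_t+\eta|F_t(w^{(t)})|+\eta\nu|a^{(t)}|\le(1+\eta\nu)Y_t .$$
It follows that
$$\frac s\kappa<S_n\le\eta\sum_{t<n}Y_t\le\frac{Y_0}\nu\big((1+\eta\nu)^n-1\big).$$
Since $Y_0=O(d^{-1/2})$, (A.1) gives $n\ge\log(1+cR)/(\eta\nu)$, as required.

If $N>d^k$, define $\sigma$ and $R$ with $\bar N=d^k$ in place of $N$. The upper bounds in Lemma 1(a), (b), (c) and (e) remain true. The argument above, including claims 1 and 2 of Lemma 2, uses only these bounds.

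Finally, the schedule $\theta_t\equiv0$ with $N=d^k$ gives the lower bound in Proposition 1. ∎

### A.6 Proof of Theorem 3

Here $k=2$. Let $M=e_1e_2^\top+e_2e_1^\top$. Its nonzero eigenvalues are $\pm1$, with eigenvectors $u_\pm=(e_1\pm e_2)/\sqrt2$.

#### A.6.1 Repeating one dataset

Write $\widehat F(w)=\frac12w^\top\widehat Mw$. By Lemma 1(a), taking $N$ to be a large constant multiple of $d$ gives $\|\widehat M-M\|\le\sqrt\varepsilon/20$.

The top eigenvalue $\hat\lambda$ of $\widehat M$ is then at least $0.95$, and the other eigenvalues lie in $[-1.05,0.05]$. Let $v_+$ be the top unit eigenvector. Project the identity $(\hat\lambda-M)v_+=(\widehat M-M)v_+$ onto $u_+^\perp$. This shows that $\|v_+-u_+\|\le\sqrt\varepsilon/10$, after choosing the sign of $v_+$. The symmetric statements hold for the bottom eigenvector $v_-$.

Since $w^{(0)}$ is independent of the data, both overlaps $|\langle v_\pm,w^{(0)}\rangle|$ are at least $c/\sqrt d$ with probability at least $1-\delta$.

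Apply Lemma 3 with the default pair. The threshold $a_\star$ is a positive constant, $T_1=O(\log d)$, and $S_{T_1}\le\Lambda$. A step multiplies each overlap by at least $e^{-C|h|}$. So both overlaps are still $\Omega(d^{-1/2})$ at time $T_1$.

Suppose $a^{(T_1)}>0$; the other case is symmetric. Then $q=w^\top\widehat Mw\ge0$ at time $T_1$. We use the monotonicity of $q$ observed by Liu et al. (2026, Lemma 3), in the following form. Let $\Xi,\Xi'$ be independent eigenvalues of $\widehat M$, sampled with probabilities equal to the squared overlaps of $w$ with the eigenvectors. Then
$$q^+-q=\frac{h\,\mathbb E[(\Xi-\Xi')^2(2+h\Xi+h\Xi')]}{2\,\mathbb E(1+h\Xi)^2}\ge0\qquad\text{for }0\le h\le\tfrac12 .$$
So $q\ge0$ and $a\ge a_\star$ at all later times.

Each later step multiplies the tangent of the angle between $w$ and the line $\mathbb Rv_+$ by at most $(1+0.05h)/(1+0.95h)\le1-c$. Hence $T_\varepsilon=O(\log d)$. Replacing $\delta$ by $\delta/2$ proves part 1.

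#### A.6.2 Online SGD with $B/\eta\ge d/L$

Let $L\ge10^6$ be a large universal constant. For the current iterate and fresh batch, write
$$\chi_s=\langle w,x^{(s)}\rangle^2,\qquad g=\frac1B\sum_sy^{(s)}\langle w,x^{(s)}\rangle x^{(s)},\qquad\hat q=\langle w,g\rangle=\frac1B\sum_sy^{(s)}\chi_s .$$
The update is $a^+={\rm clip}(a+\eta\hat q/2)$ and $w^+\propto w+hg$. Given the past, $\chi_s$ is sub-exponential with a universal constant, $\mathbb E\chi_s=1$, and $\mathbb E\chi_s^2\le3$.

Let $Z=\|Pw\|^2$ and $\xi=g-Mw$. Given the past,
$$\mathbb E\xi=0,\quad\mathbb E\|P\xi\|^2\le2/B,\quad|\mathbb E\hat q|\le Z,\quad\mathbb E|\hat q|\le1,\quad{\rm Var}\,\hat q\le3/B .$$

Suppose $|h|\le1/8$. By Chebyshev's inequality, $\Pr[|h\hat q|>1/2]\le48h^2/B$, and on that event we use $Z^+\le1$. Off that event,
$$\|w+hg\|^{-2}\le(1+h\hat q)^{-2}\le1+6|h\hat q| .$$
The numerator $U=\|P(w+hg)\|^2$ satisfies $\mathbb EU\le(1+3|h|)Z+2h^2/B$ and $U\le3Z+2h^2\|P\xi\|^2$. Off the event we thus have $Z^+\le U+18|h\hat q|Z+6h^2\|P\xi\|^2$. Altogether,
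$$\mathbb EZ^+\le(1+21|h|)Z+62h^2/B. \tag{A.9}$$

Put $\ell=c_1d^{1/3}$ and $n=\lfloor\ell/\eta\rfloor$. Let $\varsigma$ be the first time at which $|a|>1/\ell$ or $Z\ge1/2$, capped at $n$. Before $\varsigma$ we have $|h|\le\eta/\ell$. So (A.9) gives, for all $t\le n$,
$$\mathbb EZ_{t\wedge\varsigma}\le e^{21}\Big(\frac2d+\frac{62\eta}{\ell B}\Big)\le\frac Cd .$$

Clipping can act only in the step that ends at $\varsigma$, and it only reduces $|a|$. Split $\sum_{t<\varsigma}\hat q_t$ into its drift and its martingale part. This yields
$$\mathbb E|a^{(\varsigma)}|\le\frac1{\sqrt m}+\frac{C\eta n}d+\frac\eta2\sqrt{\frac{3n}B}\le\frac1{\sqrt d}+\frac{C\ell}d+\sqrt{\frac{L\ell}d}.$$

By Markov's inequality, the probability that $|a^{(\varsigma)}|>1/\ell$ or $Z_\varsigma\ge1/2$ is at most $\sqrt{Lc_1^3}+o(1)$. This is at most $\delta$ for small $c_1$. Otherwise $Z_t<1/2$ for all $t\le n$, so
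$$BT_\varepsilon>B\ell/\eta\ge c_1d^{4/3}/L .$$

#### A.6.3 Online SGD with $B/\eta<d/L$

We show that $T_\varepsilon>d^2$ with probability $1-o(1)$. Changing the signs of $x_2$, $w_2$ and $a$ preserves the law of the process and exchanges $u_+$ and $u_-$. It therefore suffices to show that $\phi=\langle w,u_+\rangle^2$ stays below $0.99$ for $d^2$ steps.

Put $b=B/d\le\eta/L$ and $\rho^2=B^{-1}\sum_s\chi_s$.

*Step 1: a one-step bound.* A $d\times B$ matrix of independent signs has least singular value at least $\sqrt d-C(\sqrt B+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Combine this with Bernstein's inequality for $\sum_s\chi_s$. For large $L$, except with probability $O(d^2e^{-cd})$, each of the first $d^2$ steps satisfies
$$\|g\|^2\ge\frac{\rho^2}{4b},\qquad64b(1+\rho^2)\le0.01 . \tag{A.10}$$

Let $V=h^2\rho^2/b$. We have $|\hat q|\le\rho^2$ and $|\langle u_+,g\rangle|\le\sqrt2\rho$. By (A.10) and the AM–GM inequality,
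$$\|w+hg\|^2\ge1-2\rho\sqrt{bV}+\frac V4\ge1+\frac V8-8b\rho^2,$$
$$\langle u_+,w+hg\rangle^2\le\phi+2\sqrt{2bV}+2bV\le\phi+\frac V{16}+64b .$$
Since $\phi^+\le1$, these imply
$$\phi^+\le\phi-\Big(\phi-\frac12\Big)\frac V{8+V}+64b(1+\rho^2). \tag{A.11}$$
In particular $\phi^+\le\max\{\phi,1/2\}+0.01$.

*Step 2: negative drift near the target.* Let $\Psi=\phi-516(b/\eta)a$. Suppose $\phi\ge15/16$ and $|a|\le1$. We show that, on (A.10),
$$\Psi^+-\Psi\le\frac1d\sum_{s\le B}W_s,\qquad\mathbb EW_s\le-1,\qquad|W_s|\le C(1+\chi_s), \tag{A.12}$$
where the $W_s$ are i.i.d. given the past, and the expectation is conditional on the past only.

If $|a|\le1/2$, then $\eta\le1/2$ and concavity give
$$a^+-a\ge\frac\eta2\min\{\hat q,2\}\ge\frac\eta{2B}\sum_s\min\{y^{(s)}\chi_s,2\}.$$
So we may take $W_s=64(1+\chi_s)-258\min\{y^{(s)}\chi_s,2\}$. The variable $y\langle u_+,x\rangle^2$ is uniform on $\{0,2\}$. Moreover,
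$$\mathbb E\big|\langle w,x\rangle^2-\langle u_+,x\rangle^2\big|\le\|w-u_+\|\,\|w+u_+\|=2\sqrt{1-\phi}\le\tfrac12 .$$
Hence $\mathbb E\min\{y^{(s)}\chi_s,2\}\ge1/2$, and $\mathbb EW_s\le128-129=-1$.

If $|a|>1/2$, then $V\ge L^2b\rho^2/4\ge Lb\min\{\rho^2,1\}$, and the last quantity is at most $1/2$. The subtracted term in (A.11) is therefore at least $\frac L{21}b\min\{\rho^2,1\}$. Also $|a^+-a|\le\eta\rho^2/2$. By concavity we may take
$$W_s=64(1+\chi_s)+258\chi_s-\tfrac L{21}\min\{\chi_s,1\}.$$
Since $\mathbb E\min\{\chi_s,1\}\ge\mathbb E[\chi_s-\chi_s^2/4]\ge1/4$, we get $\mathbb EW_s\le386-L/84\le-1$. This proves (A.12).

*Step 3: no crossing.* Set $W_s=0$ at steps where $\phi<15/16$. The mean and tail bounds in (A.12) give a universal $\lambda>0$ with $\mathbb Ee^{\lambda W_s}\le1$ given the past. So over any fixed interval of steps after the first, the sum of the $W_s$ reaches $0.04d$ with probability at most $e^{-0.04\lambda d}$. By a union bound, with probability $1-o(1)$ this happens on no interval within the first $d^2$ steps. Also $\phi_0<15/16$ with probability $1-o(1)$.

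On these events and (A.10), suppose $\phi_t\ge0.99$ for some $t\le d^2$. Let $r<t$ be the last time before $t$ with $\phi_r<15/16$. Step 1 gives $\phi_{r+1}\le0.9475$. Hence
$$\Psi_t-\Psi_{r+1}\ge0.99-0.9475-1032/L>0.04 .$$
But (A.12) applies at every step from $r+1$ to $t-1$, so the sum of the $W_s$ over this interval exceeds $0.04d$. This is a contradiction.

Thus $BT_\varepsilon>d^2$ with probability $1-o(1)$. Together with Section A.6.2, this proves part 2. ∎
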